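\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}

\title{Global Acceleration with Orthogonality Constraints:\\ The Brockett Cost and Its Smooth Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a restarted momentum method on the Stiefel manifold minimizes the Brockett cost from any initial point in $\tilde O(k^2\sqrt\kappa)$ iterations, with high probability. Here $k$ is the number of columns and $\kappa<\infty$ is the condition number of the Hessian at the minimizer. The spectrum and the positive weights are otherwise arbitrary. The method uses Cayley steps, momentum coefficient one, and a small random velocity at each restart. Besides function values and gradients, it needs only bounds on $\kappa$ and on the smoothness constant $L$. If any function with three derivatives bounded by $\beta$ is added to the cost, the method comes close to an $\epsilon$-approximate second-order critical point in $\tilde O(k^2(1+\beta/\epsilon)^3\sqrt{L/\epsilon})$ iterations. The proof constructs coordinates in which the stiff part of the gradient field is linear.
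\end{abstract}

\noindent\textbf{Key words.} Riemannian optimization, Stiefel manifold, momentum methods, eigenvector problems, global convergence

\noindent\textbf{AMS subject classifications.} 65K05, 65F15, 90C26, 90C60

\section{Introduction}
Eigenvector and electronic structure calculations lead to ill-conditioned problems on the Stiefel manifold $S_{n,k}=\{X\in\mathbb R^{n\times k}:X^TX=I_k\}$, $k<n$. We study objectives of the form
\begin{equation}\label{objective}
 f(X)=\frac12\sum_{i=1}^k\alpha_i\,x_i^TAx_i+h(X),\qquad \alpha_1\ge\dots\ge\alpha_k>0,
\end{equation}
where the $x_i$ are the columns of $X$ and $A$ is symmetric. The first term is the Brockett cost, which contains the stiff part of the problem. The second is a smooth interaction, which need not be convex.

Siegel \cite{siegel} carried Nesterov's method over to $S_{n,k}$ using the Cayley retraction. In his experiments on the Brockett cost, the iteration count from a random initial point grew no faster than $\sqrt\kappa$, where $\kappa$ is the condition number of the Hessian at the minimizer. Convexity cannot explain this. The objective has many saddle points, and its low sublevel sets can be thin, curved valleys.

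We prove that this scaling holds globally for a method of the same kind. From any initial point, it minimizes any Brockett cost with finite $\kappa$ in $\tilde O(kp\sqrt\kappa)$ iterations, with high probability. Here $p\le k$ is the number of distinct weights, and $\tilde O$ hides powers of the logarithms of the dimension, the condition number, the accuracy and the failure probability. For $h\ne0$ the cost of approaching a second-order critical point still grows only as the square root of the stiffness, up to logarithms. The method is not exactly that of \cite{siegel}. It has momentum coefficient one, restarts periodically from its best iterate, and begins each run with a small random velocity.

Most guarantees for acceleration on manifolds assume geodesic convexity \cite{zhangsra,kimyang}, and so are local on $S_{n,k}$. For equal weights, steepest descent has global guarantees at the unaccelerated rate \cite{av}. Alimisis, Vary and Vandereycken \cite{avv} obtain the accelerated rate for equal weights, provided the initial distance to the solution is of the order of the $3/4$ power of the eigenvalue gap. The general non-convex theory of Criscitiello and Boumal \cite{cb}, which extends \cite{jnj}, is global. However, resolving the negative curvature at the saddles of a Brockett cost with its worst-case constants takes order $\kappa^{7/2}$ iterations. Block Krylov methods \cite{musco} and the power method with momentum \cite{xu} do attain square root scaling for linear eigenproblems. They apply polynomials in $A$, whereas the method studied here is defined for every smooth objective and does not use the decomposition \eqref{objective}.

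Several of our tools are borrowed. Storing the momentum in the Lie algebra follows \cite{taoohsawa,kong}, and undamped runs separated by restarts are used in \cite{fu}. The principle that a run either lowers the objective or stays in a small set, and the comparison of two runs near a saddle, are used in \cite{jnj,lilin}. Acceleration along curved sets of minimizers is studied in \cite{gupta}. The new ingredient is a system of coordinates, given by an ordered product of rotations, which straightens the valleys of the Brockett cost at all scales at once. The ordering is modeled on Bony's paraproduct \cite{bony}.

Section 2 fixes notation. Section 3 describes the method and states the results. Section 4 contains the proofs, except for one lemma which is proved in the appendix. Section 5 gives consequences for eigenvector calculations.

\section{The Stiefel Manifold}
Throughout, $C$ denotes an absolute constant which may change from line to line. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$. We assume that $h$ is $C^3$ near $S_{n,k}$ and that
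\[
 |D^jh(X)[Y_1,\dots,Y_j]|\le\beta\|Y_1\|_F\cdots\|Y_j\|_F\qquad(X\in S_{n,k},\ j=1,2,3).
\]
We fix a positive $L\ge\alpha_1(\lambda_n-\lambda_1)+\beta$ and write $f^*=\min f$. Adding a multiple of $I$ to $A$ changes $f$ by a constant, so we may assume $\lambda_1=0$. The Riemannian gradient, its norm $|\grad f|$, and the Hessian refer to the canonical metric \cite{eas}.

It is convenient to calculate on the orthogonal group. For $n\times n$ matrices we use the inner product $\langle Y,Z\rangle=\frac12\Tr(Y^TZ)$ and its norm $|\cdot|$. Let $E$ consist of the first $k$ columns of $I_n$, and put
\[
 F(U)=f(UE),\qquad U\in O(n).
\]
The gradient $\Gamma(U)$ is the skew-symmetric matrix, and the Hessian $\cH(U)$ is the self-adjoint operator on skew-symmetric matrices, for which
\[
 F(Ue^{tZ})=F(U)+t\langle\Gamma(U),Z\rangle+\tfrac{t^2}2\langle Z,\cH(U)Z\rangle+O(t^3).
\]
A skew matrix is \emph{horizontal} if its lower right $(n-k)\times(n-k)$ block vanishes, and \emph{vertical} if all other entries vanish. The gradient $\Gamma$ is horizontal and $|\Gamma(U)|=|\grad f(UE)|$. The restriction of the form $\cH(U)$ to horizontal matrices is $\Hess f(UE)$. Commuting two left invariant derivatives gives
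\begin{equation}\label{gradderiv}
 \frac d{dt}\Big|_{t=0}\langle\Gamma(Ue^{tY}),Z\rangle=\langle\cH(U)Y,Z\rangle+\tfrac12\langle\Gamma(U),[Y,Z]\rangle.
\end{equation}

Set $\alpha_i=0$ for $i>k$ and $N=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$. With $H=U^TAU$, the Brockett part of $F$ and its derivatives are
\begin{equation}\label{brockett}
 F_0=\langle H,N\rangle,\qquad\Gamma_0=[H,N],\qquad\langle Z,\cH_0Z\rangle=\langle Z,[[H,Z],N]\rangle.
\end{equation}
The remaining part $\Gamma_h=\Gamma-\Gamma_0$ and its first two derivatives are bounded by $C\beta$. Any two points of $S_{n,k}$ are joined by $k$ plane rotations. Hence $h$ varies by at most $Ck\beta$, and $F$ by at most $CkL$.

For skew $V$ let $\Cay(V)=(I-V/2)^{-1}(I+V/2)$. If $U_+=U\Cay(V)$, then $|U_+-U|\le|V|$ and
\begin{align}
 |F(U_+)-F(U)-\langle\Gamma(U),V\rangle|&\le CL|V|^2,\label{taylor}\\
 |F(U_+)-F(U)-\tfrac12\langle\Gamma(U)+\Gamma(U_+),V\rangle|&\le CL|V|^3\qquad\text{if }|V|\le1.\label{trapezoid}
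\end{align}
The first bound is Taylor's theorem along $U\Cay(tV)$. The second is the trapezoid rule along $Ue^{tV'}$, where $V'=\log\Cay(V)$. Replacing $V'$ by $V$ is harmless, since $V'-V$ has trace norm at most $C|V|^3$ and $\Gamma$ has spectral norm at most $CL$.

\section{Momentum with Restarts}
The method repeats the following run, using the output of each run as the input to the next. We call these inputs the \emph{restart points}.

\begin{algorithm}[One run]\label{alg}
The data are $X_0\in S_{n,k}$, a step size $\gamma$, a length $T$ and a noise level $\sigma$.
\begin{enumerate}
\item Draw a standard Gaussian $\Xi\in\mathbb R^{n\times k}$ and set $\Omega_{-1}=\sigma(\Xi X_0^T-X_0\Xi^T)$.
\item For $t=0,\dots,T-1$, let $W_t=\nabla f(X_t)$ be the Euclidean gradient and set
\[
 \Omega_t=\Omega_{t-1}-\gamma(W_tX_t^T-X_tW_t^T),\qquad X_{t+1}=\Cay(\Omega_t)X_t.
\]
\item Output the iterate among $X_0,\dots,X_T$ with the smallest value of $f$.
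\end{enumerate}
\end{algorithm}

Since $\Omega_t$ commutes with $\Cay(\Omega_t)$, induction shows that $\Omega_t=PX^T-XP^T$ with $P=(I-\frac12XX^T)\Omega_tX$, both for $X=X_t$ and for $X=X_{t+1}$. So only $n\times k$ matrices are stored. As in \cite{wenyin}, an iteration costs one evaluation of $f$ and $\nabla f$ and $O(nk^2)$ further operations.

Given a tolerance $0<\epsilon\le L$ and a failure probability $0<\delta<1$, we take
\begin{equation}\label{parameters}
 \gamma=\frac1{C_0L},\qquad\Lambda=C_1\log\frac{nL}{\epsilon\delta},\qquad\sigma=e^{-\Lambda},
\end{equation}
where $C_0$ and $C_1$ are sufficiently large absolute constants. Recall that $p$ is the number of distinct values among $\alpha_1,\dots,\alpha_k$.

\begin{theorem}\label{main}
Let $h=0$, and suppose that
\begin{equation}\label{mu}
 \mu=\min_{j:\,\alpha_j>\alpha_{j+1}}(\alpha_j-\alpha_{j+1})(\lambda_{j+1}-\lambda_j)
\end{equation}
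is positive. Put $\kappa=L/\mu$, and let $\epsilon\le\mu/8$ and $T\ge\Lambda^3\sqrt{8\kappa}$. Then, from any initial point, $f-f^*\le\epsilon$ after $kp\Lambda^C$ runs with probability at least $1-\delta$.
\end{theorem}

For distinct weights and $L=\alpha_1(\lambda_n-\lambda_1)$, the number $\kappa$ is exactly the condition number computed in \cite{siegel}. For repeated weights it is the condition number transverse to the set of minimizers.

For general $h$ there may be spurious local minimizers. We call $f$ \emph{$\mu$-benign} if
\[
 |\grad f(X)|\le\mu\ \text{ and }\ \Hess f(X)\succeq-\mu\quad\Longrightarrow\quad f(X)-f^*\le\frac{|\grad f(X)|^2}{\mu}.
\]
We call $X$ \emph{nearly $\epsilon$-critical} if there is an $\bar X\in S_{n,k}$ with $0\le f(X)-f(\bar X)\le\epsilon$ and
\[
 \|X-\bar X\|_F\le\frac\epsilon{\epsilon+\beta},\qquad|\grad f(\bar X)|\le\frac{\epsilon^2}{\epsilon+\beta},\qquad\Hess f(\bar X)\succeq-\epsilon.
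\]

\begin{theorem}\label{general}
Let $f$ be as in Section 2. From any initial point, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $T\ge\Lambda^3\sqrt{L/\epsilon}$, then all but $kp(1+\beta/\epsilon)^3\Lambda^C$ of the restart points are nearly $\epsilon$-critical.
\item[(b)] If $f$ is $\mu$-benign with $\epsilon\le\mu\le L$, and $T\ge\Lambda^3\sqrt{L/\mu}$, then $f-f^*\le\epsilon$ after $kp(1+\beta/\mu)^3\Lambda^C$ runs.
\end{enumerate}
\end{theorem}

\subsection{Conservation of Energy}
In the proofs we replace $f$ by $\gamma f$ and scale $L,\beta,\mu,\epsilon$ accordingly. Then the step size is $1$ and $L=1/C_0$. We choose $C_0$ so large that $\cH$ has norm at most $1$ and the constants $CL$ in \eqref{taylor} and \eqref{trapezoid} are at most $1/100$.

Complete $X_0$ to $U_0\in O(n)$, and set $U_{t+1}=\Cay(\Omega_t)U_t$ and $V_t=U_{t+1}^T\Omega_tU_{t+1}$. Then $X_t=U_tE$ and
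\begin{equation}\label{lifted}
 V_t=V_{t-1}-\Gamma(U_t),\qquad U_{t+1}=U_t\Cay(V_t).
\end{equation}
The initial velocity $V_{-1}$ is a centered Gaussian on the horizontal space. Its covariance is at least $\sigma^2I$, and $\mathbb E|V_{-1}|^2\le nk\sigma^2$.

We say that a run is \emph{$w$-stalled} if $|V_{-1}|^2\le w$ and $F(U_t)\ge F(U_0)-w$ for $0\le t\le T$.

\begin{lemma}\label{energy}
A $w$-stalled run has $|V_0|\le2\sqrt w$. If $T_1\le T$ and $T_1\sqrt w\le1/4$, then it satisfies $|V_t|\le4\sqrt w$ and $F(U_t)\le F(U_0)+10w$ for $0\le t<T_1$.
\end{lemma}
\begin{proof}
By \eqref{taylor} and \eqref{lifted},
\begin{equation}\label{descent}
 F(U_{t+1})\le F(U_t)+\langle V_{t-1},V_t\rangle-0.9|V_t|^2.
\end{equation}
At $t=0$ this gives $0.9|V_0|^2\le w+\sqrt w|V_0|$, so $|V_0|\le2\sqrt w$.

Let $\mathcal E_t=F(U_t)+\frac12\langle V_{t-1},V_t\rangle$. Since $\Gamma(U_t)+\Gamma(U_{t+1})=V_{t-1}-V_{t+1}$, the bound \eqref{trapezoid} says that $|\mathcal E_{t+1}-\mathcal E_t|\le|V_t|^3/100$. Suppose that $t<T_1$ and $|V_s|\le4\sqrt w$ for all $s<t$. Then $|\mathcal E_t-F(U_0)|\le2w$, and \eqref{descent} gives $0.9|V_t|^2\le3w+2\sqrt w|V_t|$. Hence $|V_t|\le4\sqrt w$, and $F(U_t)\le\mathcal E_t+8w\le F(U_0)+10w$.
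\end{proof}

\section{Global Acceleration on the Stiefel Manifold}
To obtain the rate $\sqrt\kappa$ we must follow a run over a distance of order one, up to logarithms, while resolving curvatures of size $\mu$. The difficulty is that the Hessian changes by order $L$ over such a distance.

Low energy does not remove this difficulty. Consider the Brockett cost $\frac12U_{31}^2$ on $O(3)$, which is a limit of costs with small $\mu$. Near the identity it equals $\frac12(Z_{31}+\frac12Z_{32}Z_{21}+\cdots)^2$, where $U=e^Z$. Its valley is curved, and at height $\mu$ the Hessian has an eigenvalue of order $-\sqrt\mu$. So the objective is not convex up to errors of size $\mu$.

We first construct coordinates which remove this effect. We then use them to show that one run achieves, up to logarithms, the decrease available in a ball around its initial point.

\subsection{Straightening the Gradient Field}
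Fix $\bar U\in O(n)$ and write $g=\Gamma(\bar U)$ and $\cH=\cH(\bar U)$. Let $\ell>0$ satisfy
\begin{equation}\label{scale}
 \ell\ge|g|+\beta,\qquad\cH\succeq-\ell.
\end{equation}
Define the energy norm on skew matrices by
\[
 \|Z\|^2=\langle Z,(\cH+2\ell)Z\rangle\ge\ell|Z|^2.
\]
Put $\bar A=\bar U^TA\bar U$, and consider the self-adjoint derivations
\[
 \cA Y=[\bar A,Y],\qquad\cN Y=[Y,N].
\]
By \eqref{brockett}, the Hessian of $F_0$ at $\bar U$ is the quadratic form of $\cN\cA$.

If $\bar A$ is diagonal, then $\cA$ and $\cN$ multiply each matrix entry by numbers $a$ and $\nu$, and the stiffness of that entry is $a\nu$. Order the entries by the slope $|a/\nu|$. If $(a,\nu)$ precedes $(a',\nu')$, then $|a\nu'|\le|a\nu|^{1/2}|a'\nu'|^{1/2}$. This controls one of the two mixed products by the energy norm. The next lemma gives the same conclusion when $\bar A$ and $N$ do not commute.

\begin{lemma}\label{splitting}
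Let $J=\max(1,\lceil\log_2(L/\ell)\rceil)$. There are linear maps $\chi_1,\dots,\chi_J$ on the skew matrices such that $\sum_i\chi_i=I$, $|\chi_iZ|\le2|Z|$, and
\begin{align}
 |\cA\chi_iY|\,|\cN\chi_jZ|&\le C\|Y\|\,\|Z\|\qquad\text{whenever }i\le j,\label{ordered}\\
 |(\cN\cA\chi_i-\chi_i\cN\cA)Z|&\le C\sqrt\ell\,\|Z\|.\label{commutator}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{appendix}.
\end{proof}

Our coordinates are given by the ordered product
\[
 \Phi(Z)=\bar U\,\Pi(Z),\qquad\Pi(Z)=e^{Z_1}e^{Z_2}\cdots e^{Z_J},\qquad Z_i=\chi_iZ.
\]
Let $\Theta(Z)Y=\Pi(Z)^{-1}D\Pi(Z)Y$, so that $\Theta(0)=I$.

Below, $B$ denotes a quantity of the form $CJ^C$. All the exponentials are orthogonal, so the derivatives of $\Pi$ of order at most four are bounded by $B$, independently of $n$. By the inverse function theorem, $\Phi$ is a diffeomorphism from a ball $|Z|\le1/B$ onto a set containing all $U\in O(n)$ with $|U-\bar U|\le1/(2B)$. Its inverse is $2$-Lipschitz and satisfies the same derivative bounds. In these coordinates the gradient field is
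\[
 G(Z)=\Theta(Z)^{-1}\Gamma(\Phi(Z)),\qquad G(0)=g.
\]

\begin{lemma}\label{chart}
For $|Z|\le1/B$,
\begin{equation}\label{value}
 \big|F(\Phi(Z))-F(\bar U)-\langle g,Z\rangle-\tfrac12\langle Z,\cH Z\rangle\big|\le B|Z|\big(\|Z\|^2+|g||Z|\big).
\end{equation}
If also $\|Z\|\le\sqrt\ell$, then for every skew $Y$,
\begin{equation}\label{field}
 |DG(Z)Y-\cH Y|\le B\big(\|Z\|\,\|Y\|+|g||Y|\big).
\end{equation}
\end{lemma}

Taylor's theorem alone would give $L|Z||Y|$ in \eqref{field}. On the soft directions, $\|Z\|\,\|Y\|$ is only of order $\ell|Z||Y|$.

\begin{proof}
Put
\[
 R_{i,u}=e^{uZ_i}e^{Z_{i+1}}\cdots e^{Z_J},\qquad\theta_i[Y]=\int_0^1R_{i,u}^{-1}YR_{i,u}\,du.
\]
Duhamel's formula, applied to the derivative in the direction $Y$ and to the derivation $\cA$, gives
\begin{equation}\label{duhamel}
 \Theta Y=\sum_i\theta_i[\chi_iY],\qquad\Pi^{-1}\bar A\Pi-\bar A=\Pi^{-1}\cA\Pi=\sum_i\theta_i[\cA Z_i].
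\end{equation}
We obtain $\Gamma_0$ by applying $\cN$ to the second identity. Since $\cN$ is a derivation,
\[
 \cN(R^{-1}YR)=R^{-1}(\cN Y)R+[R^{-1}YR,\,R^{-1}\cN R].
\]
By Duhamel's formula again, $R_{i,u}^{-1}\cN R_{i,u}$ is a sum of integrals of orthogonal conjugates of $\cN Z_j$, and only indices $j\ge i$ occur. Therefore, with $g_0=[\bar A,N]$,
\[
 \Gamma_0(\Phi(Z))=g_0+\sum_i\theta_i[\cN\cA Z_i]+\sum_{i\le j}M_{ij}(Z)[\cA Z_i,\cN Z_j].
\]
Here the bilinear maps $M_{ij}(Z)$ and their first derivatives in $Z$ are bounded by $B$. Write $\iota_i=\cN\cA\chi_i-\chi_i\cN\cA$. The first identity in \eqref{duhamel} now gives
\begin{equation}\label{decomposition}
\begin{split}
 G(Z)={}&\cN\cA Z+\Theta^{-1}\big(g_0+\Gamma_h(\Phi(Z))\big)\\
 &+\sum_i\Theta^{-1}\theta_i[\iota_iZ]+\sum_{i\le j}\Theta^{-1}M_{ij}[\cA Z_i,\cN Z_j].
\end{split}
\end{equation}

We bound the contribution of each term to $(DG(Z)-DG(0))Y$. The first contributes nothing. The second contributes at most $B\ell|Z||Y|$, because $|g_0|\le|g|+C\beta\le C\ell$. By \eqref{commutator}, the third contributes at most $B\sqrt\ell\,(|Z|\,\|Y\|+\|Z\|\,|Y|)$. By \eqref{ordered}, the fourth contributes at most $B(\|Z\|\,\|Y\|+\|Z\|^2|Y|)$. Each of these is at most $B\|Z\|\,\|Y\|$. Finally, \eqref{gradderiv} and the bound on $D\Theta$ give $|DG(0)Y-\cH Y|\le B|g||Y|$. This proves \eqref{field}.

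To prove \eqref{value}, pair the second identity in \eqref{duhamel} with $N$ and use $RNR^{-1}=N+(\cN R)R^{-1}$. This gives
\[
 F_0(\Phi(Z))=F_0(\bar U)+\langle\cA Z,N\rangle+\sum_{i\le j}M'_{ij}(Z)[\cA Z_i,\cN Z_j],
\]
where the bilinear forms $M'_{ij}$ are $B$-Lipschitz in $Z$. By \eqref{ordered}, replacing $M_{ij}'(Z)$ by $M_{ij}'(0)$ causes an error of at most $B|Z|\,\|Z\|^2$. The function $h(\Phi(Z)E)$ differs from its quadratic Taylor polynomial by at most $B\beta|Z|^3\le B|Z|\,\|Z\|^2$. So $F\circ\Phi$ is within $B|Z|\,\|Z\|^2$ of its own quadratic Taylor polynomial. Since $\log\Pi(Z)=Z+O(B|Z|^2)$, that polynomial is $F(\bar U)+\langle g,Z\rangle+\frac12\langle Z,\cH Z\rangle+O(B|g||Z|^2)$.
\end{proof}

\subsection{Progress Between Two Restarts}
Fix a curvature scale $\eta>0$ and a radius $r>0$. To measure the decrease available near $U_0$, let $\bar U$ maximize
\[
 \big(F(U_0)-F(U)+\eta r^2\big)\,e^{-|U-U_0|^2/r^2}
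\]
over $O(n)$. Set
\[
 d=F(U_0)-F(\bar U)+\eta r^2,\qquad\tau=d/r^2,\qquad\rho=|\bar U-U_0|.
\]
Comparison with $U=U_0$ gives $\tau\ge\eta e^{\rho^2/r^2}$. Moreover, $\bar U$ minimizes $F(U)+d\exp((|U-U_0|^2-\rho^2)/r^2)$. At $\bar U$ the function $|U-U_0|^2$ has gradient of norm at most $2\rho$ and Hessian at most $2$. The optimality conditions therefore give
\begin{equation}\label{selection}
 \rho^2\le r^2\log(\tau/\eta),\qquad|g|\le2\tau\rho,\qquad\cH\succeq-\tau(2+4\rho^2/r^2).
\end{equation}
In particular,
\begin{equation}\label{small}
 \tau\le2\eta\quad\Longrightarrow\quad\rho\le r,\quad|g|\le4\eta r,\quad\cH\succeq-10\eta,\quad0\le F(U_0)-F(\bar U)\le\eta r^2.
\end{equation}
In the opposite case a run makes progress. Note that $\bar U$, $\eta$ and $r$ are used only in the analysis.

\begin{lemma}\label{progress}
There are absolute constants $b_1,b_2,\Lambda_0$ with the following property. Suppose that $\Lambda\ge\Lambda_0$, $\sigma=e^{-\Lambda}$, and
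\[
 n\le e^{\Lambda/4},\qquad r\le\frac\eta{\eta+\beta}\Lambda^{-b_2},\qquad\eta r^2\ge e^{-\Lambda/2},\qquad T\ge\Lambda^2/\sqrt\eta.
\]
If $\tau>2\eta$, then with probability at least $3/4$ the run lowers $f$ by at least $w=d\Lambda^{-b_1}$.
\end{lemma}
\begin{proof}
We write $x\lesssim y$ for $x\le\Lambda^Cy$, where $C$ does not depend on $b_1$ or $b_2$. We choose $b_1$, then $b_2$, then $\Lambda_0$ sufficiently large. By Markov's inequality, $|V_{-1}|^2>w$ has probability at most $1/8$. So it suffices to show that the run is $w$-stalled with probability at most $1/8$. We may assume that some stalled run exists.

\emph{Step 1: stalled runs stay in the chart.} Since $F$ varies by at most $CkL$, \eqref{selection} gives $\rho\le\sqrt\Lambda\,r$. Lemma \ref{energy} gives $|\Gamma(U_0)|\le3\sqrt w$. Write $\bar U=U_0\Cay(V)$ with $|V|\le2\rho$. Then \eqref{taylor} yields
\[
 \tau r^2/2\le F(U_0)-F(\bar U)\le6\sqrt{w\Lambda}\,r+\Lambda r^2/25.
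\]
As $w=\tau r^2\Lambda^{-b_1}$, this forces $\tau\le\Lambda$. Hence $T_1=\lceil\Lambda^2/\sqrt\tau\rceil$ satisfies $T_1\le\min(T,2\Lambda^2/\sqrt\tau)$ and $4T_1\sqrt w\le r$.

By \eqref{selection}, condition \eqref{scale} holds with $\ell=\beta+6\Lambda\tau$. We have $J\le\Lambda$, so $B\lesssim1$. The hypothesis on $r$ gives
\begin{equation}\label{errors}
 |g|\lesssim\tau r,\qquad\ell r\lesssim\tau\Lambda^{-b_2}.
\end{equation}
For a stalled run put $U_{-1}=U_0\Cay(-V_{-1})$. By Lemma \ref{energy}, $|U_t-U_0|\le r$ for $-1\le t\le T_1$. So we may write $U_t=\Phi(Z_t)$, where from now on the subscript denotes time. With $D_t=Z_{t+1}-Z_t$ we have
\begin{equation}\label{local}
 |Z_t|\le4\sqrt\Lambda\,r\quad(t\le T_1),\qquad|D_t|\le8\sqrt w\quad(t<T_1).
\end{equation}
For $0\le t<T_1$ we also have $F(U_t)-F(\bar U)\le d+10w$. Insert this in \eqref{value} and absorb the term $B|Z_t|\,\|Z_t\|^2$ to obtain
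\begin{equation}\label{localenergy}
 \|Z_t\|^2\lesssim\ell r^2.
\end{equation}
In particular, \eqref{field} applies on the convex set defined by \eqref{localenergy}.

Next define
\[
 Q(Z,D)=\Theta(Z)^{-1}\Cay^{-1}\big(\Phi(Z)^T\Phi(Z+D)\big)-D.
\]
Both $Q$ and $\partial_DQ$ vanish at $D=0$. Thus $Q$ and $\partial_ZQ$ are bounded by $B|D|^2$, and $\partial_DQ$ is bounded by $B|D|$. Applying $\Theta(Z_t)^{-1}$ to the first equation in \eqref{lifted} gives
\begin{equation}\label{recurrence}
 D_t-D_{t-1}=-G(Z_t)-Q(Z_t,D_t)-Q(Z_t,-D_{t-1}),\qquad0\le t<T_1.
\end{equation}

\emph{Step 2: the Hessian has a negative direction.} Let $-\lambda$ be the smallest eigenvalue of $\cH$. Suppose that $\lambda\le\tau/(64\Lambda)$. By Lemma \ref{chart}, \eqref{errors} and \eqref{localenergy},
\[
 \big|\langle G(Z_t),Z_t\rangle-(F(U_t)-F(\bar U))-\tfrac12\langle Z_t,\cH Z_t\rangle\big|\lesssim\ell r^3\lesssim d\Lambda^{-b_2}.
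\]
Here $F(U_t)-F(\bar U)\ge d/2-w$, and $\frac12\langle Z_t,\cH Z_t\rangle\ge-d/8$ by \eqref{local}. So $\langle G(Z_t),Z_t\rangle\ge d/4$. On the other hand, summation by parts gives
\[
 \sum_{t=0}^{T_1-1}\langle D_{t-1}-D_t,Z_t\rangle=\langle D_{-1},Z_0\rangle-\langle D_{T_1-1},Z_{T_1}\rangle+\sum_{t=0}^{T_1-1}|D_t|^2.
\]
Together with \eqref{recurrence} and \eqref{local}, this yields
\[
 d\lesssim w+r\sqrt w/T_1\lesssim d\Lambda^{-b_1/2},
\]
which is impossible for large $b_1$. We conclude that
\begin{equation}\label{lambda}
 \tau/(64\Lambda)<\lambda\le\min(1,6\Lambda\tau).
\end{equation}

\emph{Step 3: stalled runs are unlikely.} Let $v$ be a unit eigenvector of $\cH$ for $-\lambda$. Since $\Gamma$ is horizontal, \eqref{gradderiv} gives $|\langle\cH v,Z\rangle|\le C|g||Z|$ for vertical $Z$. So the vertical part of $v$ has norm at most $C|g|/\lambda\lesssim r$. Its normalized horizontal part $v_h$ therefore satisfies $\langle v,v_h\rangle\ge3/4$.

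Take two stalled runs with $V_{-1}-V_{-1}'=xv_h$, $x\in\mathbb R$, and put $Y_t=Z_t-Z_t'$. Then $Y_0=0$ and $|Y_{-1}+xv_h|\lesssim r|x|$. We measure the difference of the runs by
\[
 m_t=\langle Y_t,(\cH+2\lambda)Y_t\rangle^{1/2}+|Y_t-Y_{t-1}|.
\]
Note that $|Y_t|\le m_t/\sqrt\lambda$ and $\|Y_t\|\le\sqrt{2\ell/\lambda}\,m_t$. Subtracting the two instances of \eqref{recurrence} gives
\[
 Y_{t+1}-2Y_t+Y_{t-1}=-\cH Y_t+R_t.
\]
By \eqref{field}, the bounds on $Q$, \eqref{errors} and \eqref{lambda},
\begin{equation}\label{remainder}
\begin{split}
 |R_t|&\lesssim\sqrt\ell\,r\|Y_t\|+(|g|+w)|Y_t|+\sqrt w\,(m_t+m_{t+1})\\
 &\lesssim\Lambda^{-b_2}\sqrt\lambda\,(m_t+m_{t+1}).
\end{split}
\end{equation}

Let $u_t$ be the polynomial defined by $u_t(2-2\cos\vartheta)=\sin(t\vartheta)/\sin\vartheta$. Then
\begin{equation}\label{variation}
 Y_t=-u_t(\cH)Y_{-1}+\sum_{s=0}^{t-1}u_{t-s}(\cH)R_s.
\end{equation}
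Define $\zeta>0$ by $2\cosh\zeta=2+\lambda$, so that $\sqrt\lambda/2\le\zeta\le\sqrt\lambda$ and $u_t(-\lambda)=\sinh(t\zeta)/\sinh\zeta$. For $y\in[-\lambda,1]$ and $t\ge0$,
\[
 \sqrt{y+2\lambda}\,|u_t(y)|+|u_t(y)-u_{t-1}(y)|\le Ce^{\zeta t}.
\]
For $y\ge0$ this follows from $|u_t(y)|\le\min(t,2/\sqrt y)$ and $u_t-u_{t-1}=\cos((t-\frac12)\vartheta)/\cos(\vartheta/2)$. For $y<0$ it follows from the corresponding hyperbolic formulas.

Put $M=\max_{0\le t\le T_1}e^{-\zeta t}m_t$ and $S=\sum_{s<T_1}e^{-\zeta s}|R_s|$. Then \eqref{variation} gives $M\le C(|x|+S)$. Since $T_1\sqrt\lambda\lesssim1$, \eqref{remainder} gives $S\lesssim\Lambda^{-b_2}M$. Hence $M\le C|x|$ and $S\lesssim\Lambda^{-b_2}|x|$. Now $|\langle v,Y_{-1}\rangle|\ge|x|/2$, and $\zeta T_1\ge\Lambda^{3/2}/16\ge2\Lambda$. Pairing \eqref{variation} with $v$ therefore gives
\[
 1\ge|Y_{T_1}|\ge e^{2\Lambda}|x|/C.
\]
It follows that $|x|\le\sigma/8$.

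So the initial velocities of stalled runs meet each line parallel to $v_h$ in a set of diameter at most $\sigma/8$. Conditioned on such a line, $V_{-1}$ is Gaussian with standard deviation at least $\sigma$. The probability of stalling is thus at most $1/8$.
\end{proof}

\subsection{Approximate Critical Points of the Brockett Cost}
It remains to compare the locally available decrease $d$ with the distance to the global minimum.

\begin{lemma}\label{landscape}
Let $h=0$. If $|\grad f(X)|\le\xi$ and $\Hess f(X)\succeq-\xi$, then $f(X)-f^*\le2kp\xi$. If the number $\mu$ in \eqref{mu} is positive, then $f$ is $(\mu/8)$-benign.
\end{lemma}
\begin{proof}
Let $X=UE$, $H=U^TAU$ and $\omega_j=\alpha_j-\alpha_{j+1}$. Let $P_j$ be the projector onto the first $j$ coordinates, and let $P_j^*$ project onto the span of $j$ lowest eigenvectors of $H$. Then
\[
 f(X)-f^*=\frac12\sum_j\omega_je_j,\qquad e_j=\Tr(H(P_j-P_j^*)).
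\]
We only need the $p$ indices with $\omega_j>0$. Split $H=H_j^d+H_j^o$ into its block diagonal and off-diagonal parts with respect to $P_j$. The entries of $\Gamma_0$ are $(\alpha_l-\alpha_i)H_{il}$, and $\sum_{i\le j<l}\omega_j^2\le(\alpha_i-\alpha_l)^2$. Hence
\begin{equation}\label{offdiagonal}
 \sum_j\omega_j^2|H_j^o|^2\le|\Gamma_0|^2\le\xi^2.
\end{equation}

Let $(x,u)$ be a top eigenpair of the upper block of $H_j^d$, and $(y,v)$ a bottom eigenpair of the lower block, with $u$ and $v$ unit vectors. The matrix $Z=vu^T-uv^T$ is horizontal and has norm one. The part $H_j^o$ does not contribute to $\langle Z,\cH_0Z\rangle$, because $[[H_j^o,Z],N]$ is block diagonal. So
\[
 \langle Z,\cH_0Z\rangle=(y-x)(u^TNu-v^TNv).
\]
The last factor is at least $\omega_j$, and thus $x-y\le\xi/\omega_j$. With $s=j-\Tr(P_jP_j^*)\in[0,k]$ we have
\begin{equation}\label{cut}
 e_j\le(x-y)s+2|H_j^o|\sqrt s.
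\end{equation}
This gives $\omega_je_j\le3k\xi$ and proves the first claim.

Now let $\xi=\mu/8$ and $\Delta_j=\lambda_{j+1}-\lambda_j$. Both $x-y$ and the spectral norm of $H_j^o$ are at most $\Delta_j/8$. By Weyl's inequality, the $j$-th and $(j+1)$-st eigenvalues of $H_j^d$ differ by at least $3\Delta_j/4$. The upper block must contain the lowest $j$ of these eigenvalues, since otherwise $x-y\ge3\Delta_j/4$. Hence $x-y\le-3\Delta_j/4$, and \eqref{cut} gives $e_j\le4|H_j^o|^2/(3\Delta_j)$. By \eqref{offdiagonal}, $f(X)-f^*\le|\Gamma_0|^2/\mu$.
\end{proof}

\subsection{Proof of the Main Results}
By Lemma \ref{landscape}, Theorem \ref{main} follows from Theorem \ref{general}(b).

\begin{proof}[Proof of Theorem \ref{general}]
Take $\eta=\epsilon/10$ in part (a) and $\eta=\mu/10$ in part (b). Put
\[
 r_0=\frac\eta{\eta+\beta}\Lambda^{-b_2},\qquad K=kp(1+\beta/\eta)^3.
\]
Consider a restart point $X_0$ and let $\Delta=f(X_0)-f^*$. In part (a), call $X_0$ \emph{unfinished} if it is not nearly $\epsilon$-critical, and take $r=r_0$. In part (b), call it unfinished if $\Delta>\epsilon$, and take $r^2=\min(r_0^2,\Delta/\mu)$. If $C_1$ is large enough, the conditions on the parameters in Lemma \ref{progress} hold at every unfinished point.

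We claim that $\tau>2\eta$ at such a point. In part (a) this is immediate from \eqref{small}. In part (b), if $\tau\le2\eta$, then \eqref{small} and the benign property at $\bar UE$ give
\[
 \Delta\le\eta r^2+16\eta^2r^2/\mu<\mu r^2\le\Delta,
\]
a contradiction. In particular, an unfinished point has $\Delta\ge d-\eta r^2>\eta r^2\ge e^{-\Lambda/2}$.

Next we show that $\Delta\le K\Lambda^Cd$. If $r<r_0$, then $d>2\eta r^2=\Delta/5$. Suppose that $r=r_0$, and let $\ell=\beta+6\Lambda\tau$ as before. By \eqref{selection}, the Brockett part $F_0$ has gradient of norm at most $C\ell$ and Hessian at least $-C\ell$ at $\bar U$. Lemma \ref{landscape} and the bound on the variation of $h$ give $F(\bar U)-f^*\le Ckp\ell$. Since $\ell\le(\beta/\eta+6\Lambda)d/r_0^2$, we obtain $\Delta\le d+Ckp\ell\le K\Lambda^Cd$.

By Lemma \ref{progress}, a run from an unfinished point therefore multiplies $\Delta$ by at most $1-1/(K\Lambda^C)$, with conditional probability at least $3/4$. Call such a run successful. No run increases $\Delta$, and initially $\Delta\le CkL\le e^\Lambda$. So no unfinished point can occur after $q=\lceil2K\Lambda^{C+1}\rceil$ successful runs. By Hoeffding's inequality, $4q$ runs from unfinished points contain fewer than $q$ successes with probability at most $e^{-2q}\le\delta$. Outside this event at most $4q$ restart points are unfinished, which proves both parts.
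\end{proof}

\section{Eigenvector Calculations}
\subsection{The Linear Problem}
The scaling experiments of \cite{siegel} use $\lambda_i=i$ and weights $1,\dots,k$, with $k$ fixed. Then $\mu=1$ and $\kappa=k(n-1)$, and Theorem \ref{main} gives $\tilde O(\sqrt n)$ iterations from any initial point.

For equal weights the objective lives on the Grassmann manifold and $p=1$. The bound becomes
\[
 \tilde O\left(k\sqrt{\frac{\lambda_n-\lambda_1}{\lambda_{k+1}-\lambda_k}}\right).
\]
Thus a Riemannian momentum method attains the rate of \cite{avv} without a local initialization, at the price of a factor $k$ and logarithms. The exponent $1/2$ cannot be improved in high dimension. Indeed, for $k=1$ an iteration is one matrix-vector product, and the lower bound of \cite{ser} applies.

No gap is needed for a sublinear rate. By Lemma \ref{landscape}, a nearly $\epsilon$-critical point has $f-f^*\le3kp\epsilon$. Theorem \ref{general}(a) with tolerance $\epsilon/(3kp)$ therefore gives $f-f^*\le\epsilon$ in $\tilde O((kp)^{3/2}\sqrt{L/\epsilon})$ iterations for every $A$.

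\subsection{Nonlinear Problems}
Consider a Hartree term $h(X)=\sum_{i,j}w_{ij}(XX^T)_{ii}(XX^T)_{jj}$ with a bounded kernel, $|w_{ij}|\le w_0$. Then $\beta\le Cw_0k^{3/2}$, independently of $n$. Suppose that $A$ discretizes a Schr\"odinger operator with bounded potential on a grid of spacing $\Delta x$, so that $L=O(\Delta x^{-2})$. For fixed $k$, weights, $w_0$ and $\epsilon$, Theorem \ref{general}(a) reaches a nearly $\epsilon$-critical point in $\tilde O(\Delta x^{-1})$ iterations. This is the mesh dependence of unpreconditioned conjugate gradients for a linear system. It holds for interactions of either sign and any fixed strength.

\section{Conclusion}
We have shown that restarted momentum with the Cayley retraction minimizes the Brockett cost globally at the rate $\sqrt\kappa$, up to logarithms and a factor $kp$. The square root dependence on the stiffness persists under smooth nonlinear perturbations.

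We have not optimized the powers of $\Lambda$, and the constants in \eqref{parameters} are not intended for practical use. For linear eigenproblems, Krylov methods retain better bounds in $k$ and in the logarithms. We do not know whether the factor $kp$ is necessary, or whether a single random initial point can replace the random velocities. The proof also does not cover the adaptive restart rules of \cite{siegel}.

\appendix
\section{Proof of Lemma \ref{splitting}}\label{appendix}
\begin{proof}
The operators $\cA$ and $\cN$ exchange symmetric and skew matrices. By the Jacobi identity, $\cC=\cN\cA-\cA\cN$ acts by $\cC Y=[g_0,Y]$, where $g_0=[\bar A,N]$. Since $|g_0|\le C\ell$, the operator $\cC$ has norm at most $C\ell$.

We first show that $\langle Y,\cN\cA Y\rangle\ge-C\ell|Y|^2$ for every matrix $Y$. For skew $Y$ this follows from \eqref{brockett} and \eqref{scale}. The operator $\cN$ multiplies the $(i,j)$ entry by $\alpha_j-\alpha_i$. Let $|\cN|$ and $\operatorname{sgn}\cN$ multiply it by the absolute value and the sign of this number. The triangle inequality gives the entrywise bound
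\[
 \big|((|\cN|\cA-\cA|\cN|)Z)_{ij}\big|\le\sum_l|(g_0)_{il}||Z_{lj}|+\sum_l|Z_{il}||(g_0)_{lj}|,
\]
so this commutator also has norm at most $C\ell$. If $Y$ is symmetric, then $Z=(\operatorname{sgn}\cN)Y$ is skew, $|Z|\le|Y|$, and
\[
 \langle Z,\cN\cA Z\rangle=\langle Y,|\cN|\cA Z\rangle=\langle Y,\cA\cN Y\rangle+O(\ell|Y|^2).
\]
This proves the claim for symmetric $Y$. The general case follows because $\cN\cA$ preserves the two orthogonal subspaces.

We can therefore choose an absolute constant $C_2$ such that $\cK=\cN\cA+C_2\ell$ satisfies $\langle Y,\cK Y\rangle\ge\ell|Y|^2$ for all $Y$. The skew-adjoint part of $\cK$ is $\cC/2$, and $\langle Z,\cK Z\rangle\le C\|Z\|^2$ for skew $Z$. Consequently
\begin{equation}\label{schwarz}
 |\langle W,\cK Z\rangle|\le C\langle W,\cK W\rangle^{1/2}\|Z\|.
\end{equation}
For $s>0$ define
\[
 \cS=\cK+s^2\cN^2,\qquad\varphi=\cS^{-1}\cK.
\]
The map $\varphi$ preserves skew matrices. It is a smooth substitute for the projection onto the entries of slope larger than $s^2$. We claim that for skew $Z$,
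\begin{equation}\label{four}
\begin{gathered}
 |\varphi Z|\le|Z|,\qquad s|\cN\varphi Z|\le C\|Z\|,\\
 |\cA(I-\varphi)Z|\le Cs\|Z\|,\qquad|(\cK\varphi-\varphi\cK)Z|\le C\sqrt\ell\,\|Z\|.
\end{gathered}
\end{equation}

For the first bound, note that $\cN\cK^*=\cK\cN$. Hence $\langle\cK^*W,\cN^2W\rangle=\langle\cK\cN W,\cN W\rangle\ge0$, and so $|\cK^*W|\le|\cS^*W|$. This says that $\varphi^*=\cK^*(\cS^*)^{-1}$ is a contraction.

For the second, $W=\varphi Z$ satisfies $\langle W,\cK W\rangle+s^2|\cN W|^2=\langle W,\cK Z\rangle$, and we apply \eqref{schwarz}.

For the third, $I-\varphi=s^2\cK^{-1}\cN^2\varphi$. The operator
\[
 \cA\cK^{-1}\cN=\cA\cN(\cK^*)^{-1}=I-C_2\ell(\cK^*)^{-1}
\]
has norm at most $1+C_2$. So $|\cA(I-\varphi)Z|\le Cs^2|\cN\varphi Z|\le Cs\|Z\|$.

For the fourth, $\cN^2\cK-\cK\cN^2=\cN(\cN\cC+\cC\cN)$. Therefore
\[
 \cK\varphi-\varphi\cK=\cS^{-1}(\cS\cK-\cK\cS)\varphi=(I-\varphi)\,\cC\varphi+(s\cS^{-1}\cN)\,\cC\,(s\cN\varphi).
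\]
If $W=s\cS^{-1}\cN Y$, then
\[
 \ell|W|^2+s^2|\cN W|^2\le\langle W,\cS W\rangle=s\langle\cN W,Y\rangle\le s^2|\cN W|^2+|Y|^2/4.
\]
So $s\cS^{-1}\cN$ has norm at most $1/(2\sqrt\ell)$, and the fourth bound follows from the first two.

Finally, let $s_i=2^i\sqrt\ell/\alpha_1$ for $0\le i\le J$. For $0<i<J$ let $\varphi_i$ be the map above with $s=s_i$, and set $\varphi_0=I$ and $\varphi_J=0$. The bounds \eqref{four} also hold at these two endpoints, because
\[
 s_0|\cN Z|\le\sqrt\ell\,|Z|\le\|Z\|,\qquad|\cA Z|\le(L/\alpha_1)|Z|\le s_J\|Z\|.
\]
Define $\chi_i=\varphi_{i-1}-\varphi_i$. These maps sum to the identity and have norm at most $2$. By \eqref{four} they satisfy \eqref{commutator}, together with
\[
 |\cA\chi_iZ|\le Cs_i\|Z\|,\qquad|\cN\chi_iZ|\le C\|Z\|/s_i.
\]
Since $s_i\le s_j$ for $i\le j$, this gives \eqref{ordered}.
\end{proof}

\end{document}
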